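# Lagrange Duality for Q-Efficient Solutions with Nonconvex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for which cones $Q$, convex or not, Slater's condition guarantees a positive operator Lagrange multiplier at every $Q$-efficient solution of every closely convexlike set-valued problem. We first prove duality theorems for *hierarchical* cones, which are finite unions of open convex cones arranged along a rooted tree. We then show that no other cones have this property. For this converse, the objective space is a separable Banach space, and $Q$ is stable under addition of the ordering cone and of some solid cone. The ordering cone itself may be nonsolid. Finally, we derive Kuhn–Tucker conditions and determine all voting rules in $\mathbb R^p$, all permutation-invariant cones in $\mathbb R^p$, and all orthogonally invariant cones of symmetric matrices that are monotone for the usual orders and admit such multipliers.

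**Keywords** Set-valued optimization · Duality · $Q$-efficient solution · Nonconvex cone · Positive operator multiplier · Ideal efficiency

**Mathematics Subject Classification** 49N15 · 90C29 · 90C46 · 46A40

## 1 Introduction

In vector optimization, a Lagrange multiplier is a positive linear operator from the constraint space to the objective space. There are two classical ways to obtain one. For weakly efficient solutions, one separates two convex sets and gets an operator of rank one, see [1–3]. For ideal solutions in an order complete vector lattice, one uses the Hahn–Banach–Kantorovich theorem, see [4]. Order completeness is necessary for the latter theorem, see [5,6].

Both kinds of solutions are $Q$-efficient in the sense of [7,8]. If $C$ is the ordering cone of the objective space $Y$, they correspond to $Q=\operatorname{int}C$ and to the usually nonconvex cone $Q=Y\setminus(-C)$. In [9], Anh defined $Q$-efficiency for an arbitrary cone $Q$, and studied duality with nonsolid ordering cones for convex $Q$. The dual variables there are functionals, and the closing section of [9] contrasts them with the operators used in [3]. Other developments include operator duality for weak solutions [10,11], multiplier rules based on quasi-interiors [12], and multipliers that are convex processes [13]. For nonconvex preferences, nonlinear scalar duality was developed in [14], and unions of convex cones were studied in [15]. We know of no result that decides which nonconvex cones $Q$ admit linear multipliers.

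This leads to the following question. *For which cones $Q$ does Slater's condition imply strong Lagrange duality for $Q$-efficient solutions?*

We answer it when $Y$ is a separable Banach space, $C$ is a closed convex cone, $0\notin Q$, $Q+C\subseteq Q$, and $\{h\mid Q+h\subseteq Q\}$ has an interior point. The last assumption is automatic if $C$ is solid, and it also holds for Henig's dilating cones of a nonsolid $C$. The answer is that $Q$ must be hierarchical (Theorem 3.4). In particular, the existence of multipliers for problems with a single scalar constraint forces $Q$ to be open and to be a finite union of convex cones. The least number of these cones is exactly the rank that multipliers need in the worst case.

In $\mathbb R^p$, weak efficiency can be described by a path and ideal efficiency by a star. Every other rooted tree also gives a notion of efficiency with a duality theory. In contrast, the rule "at least $k$ of the $p$ objectives improve" has none for $1<k<p$.

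The paper is organized as follows. Section 2 introduces hierarchical cones. Section 3 contains the duality theorems and the characterization. Section 4 gives optimality conditions and treats special classes of cones.

## 2 Preliminaries

Let $X,Y,Z$ be real normed spaces, and let $C\subseteq Y$ and $D\subseteq Z$ be closed convex cones containing the origin. In general, a *cone* is a set invariant under multiplication by positive scalars, and a *wedge* is a convex cone containing $0$. The dual of a cone $O\subseteq Y$ is
$$O^*:=\{c\in Y^*\mid c(y)\ge0,\ \forall y\in O\}.$$
A nonempty open convex cone $O$ consists of the points at which all nonzero members of $O^*$ are strictly positive. In particular, it is determined by $O^*$.

We write $N(D)$ for the set of points of $D$ at which no nonzero functional in $Z^*$ attains its minimum over $D$. If $\operatorname{int}D\neq\emptyset$, then $N(D)=\operatorname{int}D$. The contingent cone of a set $M$ at the origin is denoted by $\operatorname{Tan}M$, and is empty if $0\notin\operatorname{cl}M$. It commutes with finite unions, and it equals $\operatorname{cl}\operatorname{cone}M$ when $\operatorname{cl}M$ is convex and contains $0$, see [3].

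**Definition 2.1** A *domination cone* is a nonempty cone $Q\subseteq Y$ such that $0\notin Q$ and $Q+C\subseteq Q$. A point $y_0$ of a set $M\subseteq Y$ is *$Q$-efficient* if $(M-y_0)\cap-Q=\emptyset$.

Throughout the paper, $Q$ is a domination cone, and we put
$$K:=Y\setminus(-Q),\qquad Q^\infty:=\{h\in Y\mid Q+h\subseteq Q\}.$$
Then $Q^\infty$ is a wedge containing $C$, and $K+Q^\infty\subseteq K$. By Zorn's lemma, every convex subset of $K$ lies in a wedge that is maximal among the wedges contained in $K$. We call such a wedge $W$ a *maximal wedge*. Since $W+Q^\infty\subseteq K$, it contains $Q^\infty$.

In a finite rooted tree, $o$ denotes the root and $\nu^-$ the parent of a node $\nu\neq o$. We write $\mu\succeq\nu$ if $\mu$ is $\nu$ or a descendant of $\nu$.

**Definition 2.2** A domination cone $Q$ is *hierarchical* if there are a finite rooted tree, nonempty open convex cones $Q_\nu$ with $Q_\nu+C\subseteq Q_\nu$ and $Q_o=Y$, and vectors $t_\nu\in C$ for $\nu\neq o$, such that

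- (H1) $Q_\nu+\mathbb Rt_\nu=Q_{\nu^-}$;
- (H2) $Q_\mu+\mathbb Rt_\nu=Q_\mu$ whenever $\mu\not\succeq\nu$;
- (H3) $Q$ is the union of the cones $Q_\ell$ over all leaves $\ell$.

Thus each node restricts the cone of its parent along a positive direction, and the cones outside its subtree are invariant in that direction. In dual terms, (H1) and (H2) read
$$Q_{\nu^-}^*=\{c\in Q_\nu^*\mid c(t_\nu)=0\},\tag{2.1}$$
$$c(t_\nu)=0\quad\text{for all }c\in Q_\mu^*,\ \mu\not\succeq\nu.\tag{2.2}$$
By (2.1), every nonzero $c\in Q_\ell^*$ is positive at some $t_\nu$. Hence $\sum_\nu t_\nu$ lies in the open set $\bigcap_\ell Q_\ell\subseteq Q^\infty$. So every hierarchical cone satisfies $\operatorname{int}Q^\infty\ne\emptyset$.

*Example 2.3*

(i) An open convex domination cone that meets $C$ is hierarchical, with a tree of one edge and any $t\in Q\cap C$. This covers weak efficiency and Henig efficiency.

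(ii) For $C=\mathbb R^p_+$, the cone $\mathbb R^p\setminus(-C)$ of ideal efficiency is hierarchical. The tree is a star, $Q_i=\{y\mid y_i>0\}$, and $t_i$ is the unit vector $e_i$.

(iii) Let $C=\mathbb R^n_+\times\mathbb R^r_+$, and let $\varphi_1,\dots,\varphi_r$ be concave, nondecreasing, positively homogeneous real functions on $\operatorname{int}\mathbb R^n_+$. Then
$$Q=\{(u,s)\mid u\in\operatorname{int}\mathbb R^n_+,\ s_j+\varphi_j(u)>0\text{ for some }j\}$$
is hierarchical. The root has one child, with cone $\operatorname{int}\mathbb R^n_+\times\mathbb R^r$, and this child has $r$ children.

(iv) Let $C=l^2_+\times l^2_+$, and let $O$ be the interior of a Henig dilating cone of $l^2_+$. Then $(O\times l^2)\cup(l^2\times O)$ is a nonconvex hierarchical cone for a nonsolid $C$.

We shall use the following classical facts.

**Proposition 2.4** ([16, §26]) *An infinite-dimensional Archimedean vector lattice contains an infinite sequence of pairwise disjoint nonzero positive elements. An Archimedean vector lattice of finite dimension $r$ is isomorphic to $\mathbb R^r$ with the coordinatewise order.*

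## 3 Duality

Let $S\subseteq X$, and let $F:S\to2^Y$ and $G:S\to2^Z$ have nonempty values. We consider the problem
$$\text{(P)}\qquad\text{Minimize }F(x)\quad\text{subject to }x\in S,\ G(x)\cap-D\neq\emptyset,$$
with feasible set $A$. A pair $(x_0,y_0)$ is *feasible* if $x_0\in A$ and $y_0\in F(x_0)$. It is a *$Q$-efficient solution* if, in addition, $y_0$ is a $Q$-efficient point of $F(A)$.

Put $(F,G)(S):=\bigcup_{x\in S}F(x)\times G(x)$. The problem is *closely convexlike* if $\operatorname{cl}((F,G)(S)+C\times D)$ is convex. It is a *Slater problem* if it is closely convexlike and $G(S)\cap-\operatorname{int}D\ne\emptyset$.

Let $\mathcal L_+$ be the set of bounded linear operators $T:Z\to Y$ with $T(D)\subseteq C$. The Lagrange dual of (P) is
$$\text{(D)}\qquad\text{Maximize }\bar y\quad\text{subject to }T\in\mathcal L_+,\quad y+Tz-\bar y\notin-Q,\ \ \forall(y,z)\in(F,G)(S).$$
A feasible pair $(T,y_0)$ is a *$Q$-efficient solution* of (D) if $\bar y-y_0\notin Q$ for every feasible $(\bar T,\bar y)$. We call $T$ a *multiplier* at a feasible pair $(x_0,y_0)$ of (P) if $(T,y_0)$ is feasible for (D).

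The scalar dual of [9] cannot serve for open nonconvex cones. Indeed, take $y\in\operatorname{conv}Q\setminus Q$ and a problem with $F(A)=[0,-y]$. Then $0$ is $Q$-efficient, but every nonzero $c\in Q^*$ is negative at $-y$.

**Theorem 3.1** (Weak duality) *If $(x,y)$ is feasible for* (P) *and $(T,\bar y)$ is feasible for* (D)*, then $\bar y-y\notin Q$.*

*Proof* Take $z\in G(x)\cap-D$. If $\bar y-y\in Q$, then $\bar y-y-Tz\in Q+C\subseteq Q$, contrary to dual feasibility. □

**Theorem 3.2** (Strong duality) *Let $Q$ be hierarchical, let $(x_0,y_0)$ be a $Q$-efficient solution of* (P)*, and let $z_0\in G(x_0)\cap-D$. Assume that*

- (i) (P) *is closely convexlike;*
- (ii) $G(S)\cap-N(D)\neq\emptyset$*;*
- (iii) *for each leaf $\ell$, some point of $-(Q_\ell\times D)$ lies outside $\operatorname{Tan}M_\ell$, where $M_\ell:=(F,G)(S\setminus A)+Q_\ell\times D-(y_0,0)$.*

*Then there is $T\in\mathcal L_+$, of rank at most the number of leaves, such that $Tz_0=0$ and $(T,y_0)$ is a $Q$-efficient solution of* (D)*. Every Slater problem satisfies* (i)–(iii)*.*

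*Proof* *Step 1.* We find scalar multipliers for each leaf $\ell$. This step, including condition (iii), is the argument of [9, Theorem 3.2] for an open convex cone.

The set $\hat M:=(F,G)(S)+Q_\ell\times D-(y_0,0)$ has a convex closure containing $0$. By efficiency, the part of $\hat M$ that comes from $A$ lies in the closed cone $(Y\setminus-Q_\ell)\times Z$. So the point given by (iii) is not in $\operatorname{Tan}\hat M=\operatorname{cl}\operatorname{cone}\hat M$. Hence some $(c,d)\ne(0,0)$ in $Y^*\times Z^*$ is nonnegative on $\hat M$. Since $Q_\ell$ and $D$ are cones, we get $c\in Q_\ell^*$, $d\in D^*$, and
$$c(y-y_0)+d(z)\ge0,\quad\forall(y,z)\in(F,G)(S).\tag{3.1}$$
Taking $(y,z)=(y_0,z_0)$ gives $d(z_0)=0$. If $c=0$, then $d\neq0$ attains its minimum over $D$ at a point of $-G(S)\cap N(D)$, which is impossible. Thus $c\neq0$.

*Step 2.* Let $\nu(\ell)$ be the first node $\nu$ on the path from $o$ to $\ell$ for which the functional $c$ of Step 1 belongs to $Q_\nu^*$. Then $\nu(\ell)\ne o$, and $c(t_{\nu(\ell)})>0$ by (2.1). Let $V$ consist of the nodes $\nu(\ell)$ that have no proper ancestor of the form $\nu(\ell')$. Each path from the root to a leaf meets $V$ exactly once.

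For each $\nu\in V$, we thus have a pair $(c_\nu,d_\nu)\in Q_\nu^*\times D^*$ satisfying (3.1), which we scale so that $c_\nu(t_\nu)=1$. By (2.2), $c_\mu(t_\nu)=0$ for distinct $\mu,\nu\in V$. Define
$$Tz:=\sum_{\nu\in V}d_\nu(z)\,t_\nu.\tag{3.2}$$
Then $T\in\mathcal L_+$, $Tz_0=0$, and $c_\nu\circ T=d_\nu$. So $c_\nu(y+Tz-y_0)\ge0$ for all $\nu\in V$ and $(y,z)\in(F,G)(S)$. Since $Q\subseteq\bigcup_{\nu\in V}Q_\nu$ and $c_\nu>0$ on $Q_\nu$, the pair $(T,y_0)$ is feasible for (D). It is $Q$-efficient by Theorem 3.1.

Finally, for a Slater problem, (i) and (ii) are clear. The set $G(S\setminus A)+D$ misses the open cone $-\operatorname{int}D$, so any point of $-(Q_\ell\times\operatorname{int}D)$ satisfies (iii). □

**Theorem 3.3** (Converse duality) *A feasible pair of* (P) *that has a multiplier is a $Q$-efficient solution of* (P)*.*

*Proof* Apply Theorem 3.1 with $\bar y=y_0$. □

We now state the main result.

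**Theorem 3.4** (Characterization) *Let $Y$ be a separable Banach space, and let $Q$ be a domination cone with $\operatorname{int}Q^\infty\ne\emptyset$. The following are equivalent.*

- (a) *Every $Q$-efficient solution of every Slater problem has a multiplier.*
- (b) *Let $S\subseteq Y\times\mathbb R$ be any wedge that contains a point $(y,s)$ with $s<0$, and such that $y\in K$ whenever $(y,s)\in S$ and $s\le0$. Then there is $t\in C$ with $y+st\in K$ for all $(y,s)\in S$.*
- (c) *$Q$ is hierarchical.*

We say that $Q$ has the *Lagrange property* if (a) holds. Theorem 3.2 gives (c)⇒(a). Statement (b) is (a) at the solution $0$ of the problem with $F(y,s)=\{y\}$, $G(y,s)=\{s\}$ and $D=\mathbb R_+$.

It remains to prove (b)⇒(c). In Sects. 3.1–3.3 we assume (b) and the hypotheses of the theorem, and we fix a closed ball in $Q^\infty$ with center $e$ and radius $\rho>0$. We first show that each maximal wedge is defined by finitely many functionals. An averaging argument then produces one finite system that controls all the others. This yields the convex pieces of $Q$ and, finally, the tree.

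### 3.1 Maximal Wedges

The first part of the next proof follows the idea of [5,6] that an extension property forces the existence of least upper bounds.

**Lemma 3.5** *The cone $Q$ is open. For every maximal wedge $W$, there are $m\ge1$, $c_1,\dots,c_m\in Y^*$ and $t_1,\dots,t_m\in C$ such that*
$$W=\{y\mid c_a(y)\ge0,\ a=1,\dots,m\},\qquad c_a(t_b)=\delta_{ab}.$$

*Proof* Let $L,U\subseteq Y$ be nonempty, with $U\subseteq W$ and $U-L\subseteq W$. Consider the wedge
$$S:=\{(w+\alpha u-\beta l,\ \beta-\alpha)\mid w\in W,\ u\in\operatorname{conv}U,\ l\in\operatorname{conv}L,\ \alpha,\beta\ge0\}.$$
If $\beta\le\alpha$, the first component equals $w+\beta(u-l)+(\alpha-\beta)u\in W$. So (b) gives $t\in C$ for which the wedge $\{y+st\mid(y,s)\in S\}$ lies in $K$. This wedge contains $W$, and therefore equals $W$. Hence
$$t\in C,\qquad U-t\subseteq W,\qquad t-L\subseteq W.\tag{3.3}$$
Taking $L=U=\{w\}$ with $w\in W$, we obtain
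$$W=C+(W\cap-W).\tag{3.4}$$

Preorder $Y$ by $W$. Every nonempty set $L$ that is bounded above has a least upper bound. To see this, translate so that $0\in L$, and apply (3.3) with $U$ the set of all upper bounds. It follows that
$$u+ny\in W\ \text{ for all integers }n\ge1\quad\Longrightarrow\quad y\in W.\tag{3.5}$$
Indeed, if $\sigma$ is a least upper bound of $\{-ny\mid n\geq1\}$, then $\sigma+y$ is also an upper bound, so $y\in W$.

Let $y\in\operatorname{cl}K$. Since $K+Q^\infty\subseteq K$, the convex set $\{y+\varepsilon e\mid\varepsilon>0\}$ lies in $K$, hence in some maximal wedge. By (3.5), that wedge contains $y$. So $K$ is closed and $Q$ is open.

The quotient $E:=Y/(W\cap-W)$ is a nonzero Dedekind complete vector lattice, and the class of $e$ is an order unit. The order unit norm of the class of $y$ is at most $\|y\|/\rho$, so $E$ is separable in this norm.

Suppose that $\dim E=\infty$. By Proposition 2.4, $E$ contains disjoint positive elements $u_1,u_2,\dots$ of norm one. For nonempty $I\subseteq\mathbb N$, put $\sigma_I:=\sup_{n\in I}u_n$. If $n\in I\setminus J$, then
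$$u_n=u_n\wedge\sigma_I-u_n\wedge\sigma_J\le|\sigma_I-\sigma_J|.$$
So the uncountably many elements $\sigma_I$ have mutual distances at least one, contrary to separability.

Thus $E$ is isomorphic to some $\mathbb R^m$. Its coordinates give linear functionals $c_a$ on $Y$ that define $W$. They are continuous because they are nonnegative on a ball. By (3.4), the unit vectors of $\mathbb R^m$ have preimages $t_a\in C$. □

### 3.2 Decomposition into Convex Cones

Put $\Pi:=(Q^\infty)^*\subseteq C^*$. Every $c\in\Pi$ satisfies $\rho\|c\|\le c(e)$. Hence $\Delta:=\{c\in\Pi\mid c(e)=1\}$ is compact and metrizable in the weak\* topology, which is the topology used on $Y^*$ below.

**Definition 3.6** A *test* is a compact convex set $\Gamma\subseteq\Pi\setminus\{0\}$ such that, for every $q\in Q$, some $c\in\Gamma$ satisfies $c(q)>0$. A *frame* is a tuple $(c_1,\dots,c_m)$ whose convex hull is a test and which has *biorthogonal vectors* in $C$, that is, $t_1,\dots,t_m\in C$ with $c_a(t_b)=\delta_{ab}$.

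Tests are analogous to the members of an upper exhauster in the sense of Demyanov [17]. The property that we need most is that Minkowski sums and positive multiples of tests are tests. Also, if $\Gamma$ is a test, then so is $(\mathbb R_+\Gamma)\cap\Delta$.

**Lemma 3.7** *Every test contains a frame.*

*Proof* For a test $\Gamma$, the wedge $\{y\mid c(y)\ge0,\ \forall c\in\Gamma\}$ lies in $K$. Enlarge it to a maximal wedge $W$, and apply Lemma 3.5. The cone $\mathbb R_+\Gamma$ is closed, so it contains every $c_a$ by the bipolar theorem. Rescale so that $c_a\in\Gamma$. The convex hull of the $c_a$ is a test because $W\subseteq K$. □

The nonempty compact subsets of $\Delta$ form a compact metric space under the Hausdorff distance. So we can choose a sequence $(\Gamma_n)_{n\ge1}$ that is dense among the tests contained in $\Delta$. The set
$$\Gamma_0:=\Big\{\sum_{n\ge1}2^{-n}g_n\ \Big|\ g_n\in\Gamma_n\Big\}\subseteq\Delta$$
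is again a test; it is compact as a continuous image of $\prod_n\Gamma_n$. Fix a frame $(f_1,\dots,f_r)$ in $\Gamma_0$, with biorthogonal vectors $t_1,\dots,t_r$, and put
$$C_a:=\{t\in C\mid f_a(t)=0\},\qquad\Phi_a:=\{c\in\Pi\mid c=0\text{ on }C_a\}.$$
Each $\Phi_a$ is a closed face of $\Pi$: if a sum of members of $\Pi$ lies in $\Phi_a$, then so does each term. Moreover,
$$c(t_b)=0\quad\text{for }c\in\Phi_a,\ b\neq a.\tag{3.6}$$

**Lemma 3.8** *Every test $\Gamma$ meets every $\Phi_a$. Moreover, for each $\varepsilon>0$ there are $\gamma_a\in\Gamma\cap\Phi_a$ such that $\operatorname{conv}\{\gamma_a+\varepsilon f_a\mid a=1,\dots,r\}$ is a test.*

*Proof* Write $f_a=\sum_n2^{-n}g_n$ with $g_n\in\Gamma_n$. Since $g_n\in C^*$, each $g_n$ vanishes on $C_a$. So every $\Gamma_n$ meets the compact set $\Phi_a\cap\Delta$. By density, the same holds for every test in $\Delta$. The first assertion follows by normalization.

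Put $\Sigma:=\operatorname{conv}\{f_1,\dots,f_r\}$. The test $\Gamma+\varepsilon\Sigma$ contains a frame $(w_1,\dots,w_m)$, with biorthogonal vectors $\tau_1,\dots,\tau_m$. Write
$$w_b=g_b+\varepsilon\sigma_b,\qquad g_b\in\Gamma,\ \sigma_b\in\Sigma.$$
The convex hull of this frame meets the face $\Phi_a$, so some $w_{b(a)}$ lies in $\Phi_a$. Then $\gamma_a:=g_{b(a)}$ and $\sigma_{b(a)}$ lie in $\Phi_a$, and (3.6) forces $\sigma_{b(a)}=f_a$. Thus $w_{b(a)}=\gamma_a+\varepsilon f_a$.

It remains to show that the frame has no other members. Given $b$, choose $a$ such that $f_a$ has a positive coefficient in $\sigma_b$. Suppose that $b\neq b(a)$. Then $w_b(\tau_{b(a)})=0$, which implies $f_a(\tau_{b(a)})=0$, that is, $\tau_{b(a)}\in C_a$. Since $w_{b(a)}\in\Phi_a$, we get $w_{b(a)}(\tau_{b(a)})=0$, contrary to biorthogonality. □

**Lemma 3.9** *There are open convex cones $Q_1,\dots,Q_r$ such that*
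$$Q=Q_1\cup\dots\cup Q_r,\qquad f_a\in Q_a^*\subseteq\Phi_a.$$

*Proof* Let $\mathcal G$ be the set of tuples $g=(g_1,\dots,g_r)$ such that $g_a\in\Phi_a$ and $g_a(t_a)>0$ for all $a$, and $\operatorname{conv}\{g_1,\dots,g_r\}$ is a test. It contains $(f_a)$ and all the tuples $(\gamma_a+\varepsilon f_a)$ of Lemma 3.8. It is also invariant under multiplying the components by independent positive numbers. Put
$$W_a:=\{y\mid g_a(y)\ge0,\ \forall g\in\mathcal G\},\qquad Q_a:=\operatorname{int}W_a.$$
Then $e\in Q_a$, and $Q_a^*$ is the closed wedge generated by $\{g_a\mid g\in\mathcal G\}$. So $f_a\in Q_a^*\subseteq\Phi_a$.

Let $q\in Q$. Since $Q$ is open, $q':=q-\delta e\in Q$ for some $\delta>0$. We claim that $q'\in W_a$ for some $a$, which gives $q\in Q_a$. Otherwise, for each $b$ there is $g^b\in\mathcal G$ with $g^b_b(q')<0$. After multiplying the components $g^b_a$ with $a\ne b$ by a small positive number, we may assume that
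$$h_a:=\sum_{b=1}^rg_a^b\quad\text{satisfies}\quad h_a(q')<0,\qquad a=1,\dots,r.$$
The Minkowski sum
$$\Gamma:=\sum_{b=1}^r\operatorname{conv}\{g^b_1,\dots,g^b_r\}$$
is a test. By (3.6), its element $\sum_{b,k}\lambda_{bk}g^b_k$ takes the value $\sum_b\lambda_{bk}g_k^b(t_k)$ at $t_k$. If this element lies in $\Phi_a$, then $\lambda_{bk}=0$ for all $k\neq a$. Hence $\Gamma\cap\Phi_a=\{h_a\}$. By Lemma 3.8, $\operatorname{conv}\{h_a+\varepsilon f_a\mid a=1,\dots,r\}$ is a test for every $\varepsilon>0$. For small $\varepsilon$, all its members are negative at $q'\in Q$. This contradiction proves the claim.

Conversely, let $y\notin Q$. Apply Lemma 3.5 to a maximal wedge containing $-y$. It gives a test $\Gamma\subseteq\Delta$ with $c(y)\le0$ for all $c\in\Gamma$. Suppose that $y\in Q_a$, so that $y-\delta e\in W_a$ for some $\delta>0$. For each $\varepsilon>0$, Lemma 3.8 gives $\gamma_a\in\Gamma$ with
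$$0\le(\gamma_a+\varepsilon f_a)(y-\delta e)\le-\delta+\varepsilon f_a(y-\delta e).$$
This is false for small $\varepsilon$. Hence $Q_a\subseteq Q$. □

### 3.3 Construction of the Tree

For a nonzero $c\in\bigcup_aQ_a^*$, put $J(c):=\{a\mid c\in Q_a^*\}$.

**Lemma 3.10** *For every such $c$, there is $t\in C$ with $c(t)>0$ and $t\in C_k$ for all $k\notin J(c)$. In particular, $Q_k^*$ vanishes at $t$ for all $k\notin J(c)$.*

*Proof* Put $J:=J(c)$ and fix $j\in J$. By (3.6), $c(t_k)=0$ for $k\notin J$. The set
$$\Gamma:=\operatorname{conv}\big(\{c\}\cup\{f_k\mid k\notin J\}\big)$$
contains a nonzero member of every $Q_a^*$, so it is a test by Lemma 3.9. Take a frame $(w_1,\dots,w_m)$ in $\Gamma$, with biorthogonal vectors $\tau_1,\dots,\tau_m$.

For each $a$, the wedge $\{y\mid w_b(y)\ge0,\ \forall b\}$ misses the open convex cone $-Q_a$. By separation and the Farkas lemma, some nonzero $p_a\in Q_a^*$ is a nonnegative combination of the $w_b$. Every $w_b$ that has a positive coefficient in $p_a$ lies in the face $\Phi_a$.

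Evaluation at the vectors $t_k$, $k\notin J$, shows that $\Gamma\cap\Phi_j=\{c\}$. So $c$ belongs to the frame, say $c=w_1$. Put $t:=\tau_1$, so that $c(t)=1$.

Let $k\notin J$. Since $c\notin Q_k^*$, the functional $p_k$ is not a positive multiple of $c$. Hence some $w_b$ with $b\neq1$ lies in $\Gamma\cap\Phi_k$. Evaluation at $t_i$, for $i\notin J\cup\{k\}$, gives $w_b=\alpha c+(1-\alpha)f_k$ with $\alpha\in[0,1]$. Then
$$0=w_b(t)=\alpha+(1-\alpha)f_k(t).$$
Thus $\alpha=0$ and $f_k(t)=0$, that is, $t\in C_k$. □

*Proof of* (b)⇒(c) Let $\mathcal J$ be the family of all sets $J(c)$. It contains every singleton, since $J(f_a)=\{a\}$ by (3.6).

We show that two members of $\mathcal J$ that intersect are nested. Let $c,c'\in Q_j^*\setminus\{0\}$, and let $t$ be the vector of Lemma 3.10 for $c+c'$. By symmetry, assume that $c(t)>0$. Then $J(c)\subseteq J(c+c')$. If $t'$ is the vector of Lemma 3.10 for $c'$, then $(c+c')(t')>0$, so $J(c+c')\subseteq J(c')$. Hence $J(c)\subseteq J(c')$.

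Add a root $o$ to $\mathcal J$. Let $J^-$ be the smallest member of $\mathcal J$ that strictly contains $J$, or $o$ if there is none. This defines a rooted tree whose leaves are the $r$ singletons. Put $\Pi_o:=\{0\}$, $Q_o:=Y$, and
$$\Pi_J:=\bigcap_{a\in J}Q_a^*,\qquad Q_J:=\operatorname{int}\{y\mid c(y)\ge0,\ \forall c\in\Pi_J\}.$$
Then $e\in Q_J$, $Q_J+C\subseteq Q_J$, $Q_J^*=\Pi_J$, and $Q_{\{a\}}=Q_a$. So (H3) follows from Lemma 3.9.

Let $C^J:=\{t\in C\mid t\in C_k,\ \forall k\notin J\}$. Choose a dense sequence $(u_n)$ in the intersection of this closed wedge with the unit ball, and put
$$t_J:=\sum_n2^{-n}u_n\in C^J.$$
A member of $\Pi$ that vanishes at $t_J$ vanishes on all of $C^J$.

If $J'\not\succeq J$, then either $J'=o$ or $J'$ contains some $k\notin J$. In both cases $\Pi_{J'}$ vanishes at $t_J$. This proves (2.2), and also the inclusion "$\subseteq$" in
$$\Pi_{J^-}=\{c\in\Pi_J\mid c(t_J)=0\}.$$
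For the reverse inclusion, let $c\in\Pi_J\setminus\{0\}$ with $c(t_J)=0$. Then $J(c)\supseteq J$, and $c$ vanishes on $C^J$. By Lemma 3.10, $J(c)\neq J$. So $J^-\neq o$ and $J(c)\supseteq J^-$, which means that $c\in\Pi_{J^-}$. This proves (2.1). Hence $Q$ is hierarchical, and Theorem 3.4 is proved. □

The number $r$ in this proof has an intrinsic meaning.

**Corollary 3.11** *Let $Q$ be a hierarchical cone in a separable Banach space, and let $\kappa$ be the least number of convex cones whose union is $Q$. Every $Q$-efficient solution of a Slater problem has a multiplier of rank at most $\kappa$. For some linear Slater problem with $\kappa$ scalar constraints, there is a $Q$-efficient solution at which every multiplier has rank $\kappa$.*

*Proof* We keep the above notation and put $W:=\{y\mid f_a(y)\ge0,\ \forall a\}$. Suppose that finitely many nonnegative combinations of the $f_a$ have a test as their convex hull. By Lemma 3.8 and (3.6), they include a positive multiple of each $f_a$. Applied to the functionals defining a maximal wedge containing $W$, this observation shows that $W$ is maximal.

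Let $Q=O_1\cup\dots\cup O_\kappa$ with convex cones $O_j$. Replacing $O_j$ by $O_j+\operatorname{int}Q^\infty$, we may assume that they are open. Separating $W$ from each $-O_j$ gives $\kappa$ nonzero nonnegative combinations of the $f_a$ whose convex hull is a test. So $\kappa\ge r$, and $\kappa=r$ by Lemma 3.9. The tree constructed above has $r$ leaves, so Theorem 3.2 gives the upper bound.

For the lower bound, take $D=\mathbb R^r_+$, $F(y,z)=\{y\}$, $G(y,z)=\{z\}$, and
$$S=\{(y,z)\in Y\times\mathbb R^r\mid f_a(y)+z_a\ge0,\ \forall a\}.$$
The point $(e,(-1,\dots,-1))$ is a Slater point, and $0$ is a $Q$-efficient solution. If $T$ is a multiplier, then $\{y+Tz\mid(y,z)\in S\}=W$ by maximality. Since $\pm(-\sum_az_at_a,\,z)\in S$ for every $z$, we get $f_a(Tz)=z_a$. So $T$ has rank $r$. □

The following example shows that neither separability nor the condition on $Q^\infty$ can be dropped from Theorem 3.4.

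*Example 3.12* Let $Y$ be $l^\infty$ or $l^2$, let $C$ be its positive cone, and let $Q=Y\setminus(-C)$. Then $K=Q^\infty=C$. So the first space violates only separability, and the second only the condition on $Q^\infty$.

Consider a $Q$-efficient solution of a Slater problem. Take $(\bar y,\bar z)\in(F,G)(S)$ such that $D$ contains a ball of radius $\eta>0$ about $-\bar z$. Step 1 of Theorem 3.2, applied to the cone $\{y\mid y_n>0\}$, gives $d_n\in D^*$ with $(y-y_0)_n+d_n(z)\ge0$ on $(F,G)(S)$. Then
$$\eta\|d_n\|\le d_n(-\bar z)\le(\bar y-y_0)_n.$$
So $Tz:=(d_n(z))_n$ is a bounded operator into $Y$, and it is a multiplier.

However, $Q$ is not a finite union of open convex cones. Otherwise, by separation, $C$ would contain a subspace of finite codimension.

*Remark 3.13* If $Q$ is known to be open, it suffices to check (b) for closed wedges. Indeed, let $S$ be as in (b). Since $S$ contains a point with $s<0$, each point of $\operatorname{cl}S$ with $s\le0$ is a limit of points of $S$ with $s<0$. As $K$ is closed, $\operatorname{cl}S$ also satisfies the hypotheses of (b).

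## 4 Applications to Optimality Conditions

The proof of Theorem 3.2 gives a condition of Kuhn–Tucker type.

**Theorem 4.1** *Let $Q$ be hierarchical, let $(x_0,y_0)$ be feasible, let $z_0\in G(x_0)\cap-D$, and assume* (i)–(iii) *of Theorem* 3.2*. Then $(x_0,y_0)$ is a $Q$-efficient solution of* (P) *if and only if there are a set $V$ of nonroot nodes, meeting each path from the root to a leaf exactly once, and pairs $(c_\nu,d_\nu)\in Q_\nu^*\times D^*$, $\nu\in V$, such that*
$$c_\nu(t_\nu)=1,\qquad d_\nu(z_0)=0,\qquad c_\nu(y-y_0)+d_\nu(z-z_0)\ge0,\quad\forall(y,z)\in(F,G)(S).$$

*Proof* Necessity was shown in the proof of Theorem 3.2. Conversely, such pairs define a multiplier by (3.2), and Theorem 3.3 applies. □

We now determine the cones with the Lagrange property in three classes.

### 4.1 Efficiency Defined by a Voting Rule

Let $Y=\mathbb R^p$ and $C=\mathbb R^p_+$. Let $\mathcal H$ be a nonempty family of nonempty subsets of $\{1,\dots,p\}$, none of which contains another. Put
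$$Q_{\mathcal H}:=\{y\mid\text{there is }H\in\mathcal H\text{ with }y_i>0\text{ for all }i\in H\}.$$
The members of $\mathcal H$ are the minimal winning coalitions. A point is $Q_{\mathcal H}$-efficient if no alternative strictly improves all the objectives of one such coalition. A *forest* is a finite partially ordered set in which the predecessors of each element form a chain.

**Theorem 4.2** *The cone $Q_{\mathcal H}$ has the Lagrange property if and only if $\mathcal H$ is the family of maximal chains of a forest on $\bigcup\mathcal H$.*

*Proof* Given such a forest, add a root and put $t_i:=e_i$. Let $Q_i$ consist of the vectors that are positive at $i$ and at all predecessors of $i$. Then (H1)–(H3) hold.

Conversely, assume the Lagrange property, and put $\mathcal H_i:=\{H\in\mathcal H\mid i\in H\}$. We claim that any two of these families are nested or disjoint. Otherwise, there are indices $i,j$ and $H_0,H_1,H_2\in\mathcal H$ whose intersections with $\{i,j\}$ are $\{i,j\}$, $\{i\}$ and $\{j\}$, respectively.

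Consider the following generators: $e_i+e_j$, and the indicator vectors $\mathbf 1_H$ of all $H\in\mathcal H$ with $\{i,j\}\not\subseteq H$. Each member of $\mathcal H$ contains the support of a generator. So the wedge on which all generators are nonnegative lies in $K$. Enlarge it to a maximal wedge $W$. The functionals $c_a$ of Lemma 3.5 are then nonnegative combinations of the generators.

For each $H\in\mathcal H$, some $c_a$ is supported in $H$. Otherwise, a vector equal to $-1$ on $H$ and large elsewhere would lie in $W\cap-Q_{\mathcal H}$. The only generators supported in $H_0$, $H_1$ and $H_2$ are $e_i+e_j$, $\mathbf 1_{H_1}$ and $\mathbf 1_{H_2}$, respectively. So positive multiples of all three occur among the $c_a$. By biorthogonality, some $t\in\mathbb R^p_+$ vanishes on $H_1\cup H_2$ and has a positive $i$th or $j$th coordinate. This is impossible, and the claim follows.

Order $\bigcup\mathcal H$ by letting $i$ precede $j$ if $\mathcal H_i\supsetneq\mathcal H_j$, or if $\mathcal H_i=\mathcal H_j$ and $i<j$. By the claim, this is a forest, and every $H\in\mathcal H$ is a chain. A chain with last element $j$ is contained in any $H\in\mathcal H_j$. Since no member of $\mathcal H$ contains another, $\mathcal H$ is the family of maximal chains. □

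**Corollary 4.3** *The cone of vectors in $\mathbb R^p$ with at least $k$ positive coordinates, $1\le k\le p$, has the Lagrange property if and only if $k=1$ or $k=p$.*

*Proof* For $k=1$ the forest is an antichain, and for $k=p$ it is a chain. For $1<k<p$, the families $\mathcal H_1$ and $\mathcal H_2$ are neither nested nor disjoint. □

For the majority rule with three objectives, the failure can be checked by hand.

*Example 4.4* Let $p=3$ and $k=2$. Minimize $y$ subject to $s\le0$ over
$$S=\{(y,s)\in\mathbb R^3\times\mathbb R\mid y_1+y_2\ge0,\ y_1+y_3\ge0,\ y_2+y_3+2s\ge0\}.$$
A feasible $y$ has at most one negative coordinate, so $0$ is efficient. The point $((-1,1,1),-1)$ is a Slater point.

The vector $t=0$ is not a multiplier, because $((1,-1,-1),1)\in S$. Let $t\in\mathbb R^3_+\setminus\{0\}$. By symmetry, assume that $\sigma:=t_1+t_2>0$. For $y=(t_1-\sigma/2,\ t_2-\sigma/2,\ y_3)$ with $y_3$ large, we have $(y,-1)\in S$, and $y-t$ has two negative coordinates. So there is no multiplier.

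### 4.2 Invariant Notions of Efficiency

**Theorem 4.5**

- (i) *Let $Y=\mathbb R^p$ and $C=\mathbb R^p_+$. A domination cone $Q$ that is invariant under all permutations of coordinates has the Lagrange property if and only if it is open and convex, or $Q=\mathbb R^p\setminus(-C)$.*
- (ii) *Let $Y$ be the space of real symmetric $n\times n$ matrices, and let $C$ be the positive semidefinite cone. A domination cone $Q$ that is invariant under orthogonal conjugation has the Lagrange property if and only if it is open and convex.*

*Proof* An open convex $Q$ is hierarchical, with one edge and $t\in\operatorname{int}C$. Together with Example 2.3(ii), this proves sufficiency.

For necessity, we use the notation of Sect. 3.2. The sets $C_1,\dots,C_r$ are exactly the maximal subsets $N\subseteq C$ such that every test contains a functional vanishing on $N$. Indeed, each $C_a$ has this property by Lemma 3.8. Any such $N$ lies in some $C_a$, as the test $\operatorname{conv}\{f_1,\dots,f_r\}$ shows. The $C_a$ are pairwise incomparable by biorthogonality. Consequently, every linear automorphism that preserves $C$ and $Q$ permutes the $C_a$.

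If $r=1$, then $Q$ is open and convex by Lemma 3.9.

(i) Suppose that $r\ge2$, and let $H_a$ be the support of $f_a$. Permutations of coordinates permute the $H_a$, and hence the sets $I_a:=H_a\setminus\bigcup_{b\ne a}H_b$. These sets are pairwise disjoint, and they are nonempty by biorthogonality.

Suppose that $I_a$ has two elements. Exchanging one of them with an element of $I_b$, $b\neq a$, maps $I_a$ to a different set that still meets $I_a$, which is impossible. So all the $I_a$ are singletons. By invariance, they cover $\{1,\dots,p\}$, and therefore $H_a=I_a$. Since $f_a\in Q_a^*\subseteq\Phi_a$, the cones $Q_a$ are the half-spaces $\{y\mid y_i>0\}$. Thus $Q=\mathbb R^p\setminus(-C)$.

(ii) Identify each $f_a$ with a nonzero positive semidefinite matrix. Then $C_a$ consists of the members of $C$ whose range lies in $\ker f_a$. So the distinct proper subspaces $\ker f_a$ of $\mathbb R^n$ are permuted by the orthogonal group. Every nonzero proper subspace has an infinite orbit. Hence all the kernels are $\{0\}$, and $r=1$. □

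### 4.3 Henig Efficiency and Quasi-Relative Efficiency

Henig cones have the Lagrange property whether or not $C$ is solid, by Example 2.3(i). The quasi-relative interior
$$\operatorname{qri}C:=\{y\in C\mid\operatorname{cl}\operatorname{cone}(C-y)\text{ is a linear subspace}\},$$
which is the other cone studied in [9], behaves differently.

**Proposition 4.6** *Let $Y$ be a Banach space, and let $C\neq\{0\}$ be pointed, with $\operatorname{qri}C\ne\emptyset$. Then $Q=\operatorname{qri}C$ has the Lagrange property if and only if $\operatorname{int}C\neq\emptyset$.*

*Proof* If $C$ is solid, then $Q=\operatorname{int}C$, and Example 2.3(i) applies.

Conversely, assume the Lagrange property. The proof of (3.5) used only (b), so (3.5) holds for all maximal wedges. Let $q\in Q$ and $y\in Y$. Suppose that $q+\varepsilon y\notin Q$ for every $\varepsilon>0$. Then the convex set $\{-q-\varepsilon y\mid\varepsilon>0\}$ lies in a maximal wedge, and (3.5) gives $-q\in K$, a contradiction. So $q$ is an algebraic interior point of the closed convex set $C$. By the Baire category theorem, $q\in\operatorname{int}C$. □

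The wedges $S$ behind this proof need not be closed, and the proposition makes no claim about problems with closed data.

## 5 Conclusions

We have determined which domination cones admit Lagrange duality with positive operators under Slater's condition, when $Y$ is a separable Banach space and $\operatorname{int}Q^\infty\neq\emptyset$. They are the hierarchical cones. One scalar constraint suffices to detect all the other cones, and the least number of convex pieces of $Q$ is the exact worst-case rank of a multiplier. For hierarchical cones, strong duality also holds in arbitrary normed spaces, and for nonsolid constraint cones under the tangent and nonsupport point conditions of [9].

Example 3.12 shows that infinitely many convex pieces can occur when either of the two assumptions is removed. We do not know whether a description by infinite trees holds in that case. The corresponding classification for multipliers that are not required to be positive is also left open.

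## References

1. Corley, H.W.: Existence and Lagrangian duality for maximizations of set-valued functions. J. Optim. Theory Appl. **54**, 489–501 (1987)
2. Jahn, J.: Vector Optimization: Theory, Applications and Extensions. Springer, Berlin (2004)
3. Khan, A.A., Tammer, C., Zălinescu, C.: Set-valued Optimization: An Introduction with Applications. Springer, Heidelberg (2015)
4. Zowe, J.: A duality theorem for a convex programming problem in order complete vector lattices. J. Math. Anal. Appl. **50**, 273–287 (1975)
5. Bonnice, W.E., Silverman, R.J.: The Hahn–Banach extension and the least upper bound properties are equivalent. Proc. Am. Math. Soc. **18**, 843–849 (1967)
6. To, T.-O.: The equivalence of the least upper bound property and the Hahn–Banach extension property in ordered linear spaces. Proc. Am. Math. Soc. **30**, 287–295 (1971)
7. Ha, T.X.D.: Optimality conditions for several types of efficient solutions of set-valued optimization problems. In: Pardalos, P.M., Rassias, T.M., Khan, A.A. (eds.) Nonlinear Analysis and Variational Problems, pp. 305–324. Springer, New York (2010)
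8. Anh, N.L.H., Khanh, P.Q., Tung, L.T.: Higher-order radial derivatives and optimality conditions in nonsmooth vector optimization. Nonlinear Anal. TMA **74**, 7365–7379 (2011)
9. Anh, N.L.H.: Duality and its applications to optimality conditions with nonsolid cones. Bull. Malays. Math. Sci. Soc. **41**, 1061–1076 (2018)
10. Dinh, N., Goberna, M.A., Long, D.H., López, M.A.: Characterizing weak solutions for vector optimization problems. arXiv:1602.03367 (2016)
11. Dinh, N., Long, D.H.: A perturbation approach to vector optimization problems: Lagrange and Fenchel–Lagrange duality. arXiv:2105.14312 (2021)
12. Gutiérrez, C.: Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets. J. Nonlinear Convex Anal. **20** (2019)
13. García-Castaño, F., Melguizo-Padial, M.Á.: Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186 (2026)
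14. Rubinov, A.M., Gasimov, R.N.: Scalarization and nonlinear scalar duality for vector optimization with preferences that are not necessarily a pre-order relation. J. Glob. Optim. **29**, 455–477 (2004)
15. Huang, N.J., Rubinov, A.M., Yang, X.Q.: Vector optimization problems with nonconvex preferences. J. Glob. Optim. **40**, 765–777 (2008)
16. Luxemburg, W.A.J., Zaanen, A.C.: Riesz Spaces, vol. I. North-Holland, Amsterdam (1971)
17. Demyanov, V.F.: Exhausters of a positively homogeneous function. Optimization **45**, 13–29 (1999)
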